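# Efficiency of MCMC with exact Fourier and multigrid coarse-space updates: a constant-factor limit for φ⁴ and other lattice targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a red-black Gibbs sampler can gain from exact sampling of the smooth modes of a lattice field. Our targets have bounded nearest-neighbour quadratic interactions, and a single-site potential of regular polynomial growth whose convexity at infinity dominates the interaction. The lattice φ⁴ model is included at every positive coupling.

Suppose each sweep is followed by an exact conditional draw of all Fourier modes below a sufficiently small fixed frequency. These modes are a fixed fraction of all degrees of freedom. We prove that, for every square-integrable statistic, one plus the integrated autocorrelation time changes by at most a constant factor, independent of the lattice size and of the distance to a phase transition. The same holds for piecewise polynomials of fixed degree on sufficiently large fixed blocks, and for any target-preserving update within either subspace.

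The result covers any number of Metropolis-Hastings steps with matrix-splitting proposals on these subspaces, and multigrid V- and W-cycles with multicolour sweeps. For nearly singular Gaussian targets the gain is unbounded.

*MSC:* 60J22, 65C40, 82B20.

*Keywords:* Markov chain Monte Carlo, matrix splitting, multigrid, integrated autocorrelation time, Poincaré inequality.

## 1. Introduction

A Metropolis-Hastings (MH) algorithm with an AR(1) proposal moves from $x\in\mathbb R^d$ by proposing
$$y=Gx+g+\xi,\qquad \xi\sim N(0,\Sigma). \tag{1.1}$$
For a Gaussian target, such iterations are stochastic versions of matrix-splitting solvers and can be accelerated as solvers are [7, 9]. One of the strongest accelerations combines a Gibbs sweep with a separate update in a subspace $S$ of smooth vectors.

Norton and Fox [14] analysed (1.1) with an accept/reject step for Gaussian targets, and later for changes of measure from a Gaussian [15]. They proposed to reach non-Gaussian targets through local Gaussian approximations, and asked whether acceleration is then possible. We determine what updates of the smooth modes can achieve for the targets
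$$\pi(x)\propto e^{-H(x)},\qquad H(x)=\tfrac12x^TAx-b^Tx+\sum_iV(x_i), \tag{1.2}$$
where $i$ ranges over a periodic lattice and $A$ couples nearest neighbours. The assumptions are in Section 2. They allow $V$ to be any polynomial of even degree at least four with positive leading coefficient.

We distinguish three ways to update within $S$.

1. Make a few MH steps with a proposal (1.1) restricted to $S$, using a splitting of a local Hessian.
2. Apply a recursive multilevel method within $S$, with any number of visits to each level.
3. Draw exactly from $\pi$ conditioned on the affine space $x+S$.

Case 3 is usually not computable, but we allow it at no cost. We show that, if $S$ is sufficiently coarse, none of the three gains more than a constant factor over the sweep alone. Writing $\tau(f)$ for the integrated autocorrelation time of a statistic $f$, we prove
$$C^{-1}\bigl(1+\tau_{\rm Gibbs}(f)\bigr)\le 1+\tau(f)\le C\bigl(1+\tau_{\rm Gibbs}(f)\bigr) \tag{1.3}$$
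for every non-constant $f\in L^2(\pi)$. The constant is independent of $d$, and depends on $A$ and $b$ only through bounds on their entries. The dimension of $S$ may be proportional to $d$.

The question goes back to Goodman and Sokal [9]. Their multigrid Monte Carlo method removes critical slowing down for Gaussian fields, but for φ⁴ they measured a gain of only about ten. Grabenstein and Pinn [10, 11] explained such failures with an approximate formula for acceptance rates, tracing them to a mass term in the mean energy cost of a shift. Caracciolo, Pelissetto and Sokal [2] proved a general limitation on individual Metropolis steps. Kazashi, Müller and Scheichl [13] give a grid-independent convergence theory for multigrid Monte Carlo with Gaussian targets.

A bound on individual steps cannot give (1.3), because many short steps may add up to a long one. Moreover, the conditional distribution on $x+S$ is itself an interacting field. It need not be log-concave, and on a large lattice it has atypical regions. We know of no earlier bound for the exact update in case 3 that is uniform through a phase transition.

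Our proof compares two conditionally independent copies of the field and exchanges their values on clusters of blocks. Two-replica clusters were used by Chayes, Machta and Redner [3], and rest on the Fortuin-Kasteleyn representation in the form of [6]. Percolation arguments for Poincaré inequalities appear in [4]. We also use moment estimates in the style of Ruelle [16], and Davies' method of exponential weights [5].

Section 2 describes the targets and shows that every shift has a mass term. Section 3 bounds the jump size of an exact coarse update, and Section 4 deduces (1.3). Section 5 treats Fourier modes, multigrid, and the contrast between φ⁴ and Gaussian targets. Section 6 discusses the limits of the result. Technical proofs are in the Appendix.

## 2. Lattice targets have no soft directions

Let the lattice be $(\mathbb Z/L\mathbb Z)^\nu$, with $L\ge4$ even and $d=L^\nu$. Colour its sites red and black as on a chessboard. Write $\langle s\rangle=(1+s^2)^{1/2}$. We assume the following throughout.

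**(A1)** $A$ is symmetric, and $A_{ij}=0$ unless $i$ and $j$ are equal or adjacent. For all $i$, $\sum_j|A_{ij}|\le\alpha$ and $|b_i|\le\beta$.

**(A2)** $V\in C^3(\mathbb R)$, and for some $p\ge0$,
$$\sup_s\frac{|V''(s)|+|V'''(s)|}{\langle s\rangle^p}<\infty,\qquad \liminf_{|s|\to\infty}\frac{V''(s)-\alpha}{\langle s\rangle^p}>0 .$$

We do not assume that $A$ is positive definite. A polynomial of even degree at least four with positive leading coefficient satisfies (A2) for every $\alpha$.

Positive constants $c,C$ may change from line to line. They depend only on $\nu,\alpha,\beta,V$ and the parameter $\kappa$ of Section 3, unless further dependence is indicated.

The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The space $H^1(\pi)$ is the closure of $C_c^\infty$ under the norm $(\|f\|^2+\|\nabla f\|^2)^{1/2}$. For a set of sites $D$, let $D^+$ be $D$ together with its neighbours, let $\mathbb R^D$ be the vectors supported in $D$, and let $\mathrm E_D$ be conditional expectation given the coordinates outside $D$. Define
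$$W_x(v)=H(x+v)-H(x),\qquad \Theta_D(x)=\sum_{i\in D^+}\langle x_i\rangle^{p+2},\qquad \theta(s,t)=\int_0^1(1-u)V''(s+ut)\,du .$$

The next two lemmas are proved in the Appendix.

**Lemma 2.1.**

*(a) If each connected component of $D$ has at most $m$ sites, then $\mathrm E_D(f-\mathrm E_Df)^2\le C_m\mathrm E_D|\nabla_Df|^2$, whatever the values outside $D$.*

*(b) We have $\theta\ge-C$. There is $s_0$ such that $\theta(s,t)\ge\alpha/2+c\langle t\rangle^p$ when $\max(|s|,|t|)\ge s_0$.*

*(c) There is $c_*>0$ such that for all $D$ and $v\in\mathbb R^D$,*
$$W_x(v)-v^T\nabla H(x)=\tfrac12v^TAv+\sum_iv_i^2\theta(x_i,v_i)\ge c_*|v|^2+c\sum_i|v_i|^{p+2}-C|D|, \tag{2.1}$$
$$W_x(v)\ge c_*|v|^2-C\Theta_D(x). \tag{2.2}$$

**Lemma 2.2.** *There is $c_0>0$ such that for all $D$, all values outside $D$ and all $v\in\mathbb R^D$,*
$$\mathrm E_DW_x(v)\ge c_0|v|^2 .$$

This is the mass term of [10], now with a lower bound uniform in the boundary values. Letting $v\to0$ gives $\mathrm E[\nabla^2H]\succeq2c_0I$. Thus the averaged local Hessian has no small eigenvalues, even when the covariance of $\pi$ has very large ones. We set $c_1=\min(c_0,c_*)/8$.

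## 3. Expected squared jump size for an exact coarse update

Let $\Pi_S$ denote conditional expectation given the coset $x+S$. In equilibrium, an exact update along $S$ changes $f$ by a mean square amount $2\|f-\Pi_Sf\|^2$. We bound this quantity for the following subspaces.

Divide each coordinate circle into intervals with lengths between $\ell$ and $2\ell$. Their products are called *blocks*. Put $n=\ell^\nu$. We call $S$ **$(\ell,\kappa,\eta)$-coarse** if there are subspaces $S_B\subset\mathbb R^B$, one for each block $B$, and a matrix $\Lambda$ with absolute row and column sums at most $\eta$, such that
$$\max_iv_i^2\le\frac\kappa n|v|^2\quad(v\in S_B),\qquad (I-\Lambda)S\subset\bigoplus_BS_B. \tag{3.1}$$
So $S$ is close to a space of vectors that are spread out within each block. The orthogonal projection onto $S_B$ has diagonal entries at most $\kappa/n$, which gives $\dim S_B\le2^\nu\kappa$. Until Theorem 3.4 we assume $L>4\ell$.

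It is convenient to condition on less information than the coset. Let $R$ be the orthogonal projection onto $(\bigoplus_BS_B)^\perp$. For a large $T$, define
$$O=\sqrt T\,R(I-\Lambda),\qquad z=Ox+\xi,$$
where $x\sim\pi$ and $\xi\sim N(0,I)$ are independent. Since $OS=0$, the observation $z$ is a function of $x+S$ and independent noise. Hence
$$\|F-\Pi_SF\|^2\le\mathrm E\operatorname{Var}(F(x)\mid z). \tag{3.2}$$

Let $x'$ be a conditionally independent copy of $x$ given $z$, and put $\psi=x'-x$. Write its restriction to $B$ as $\psi_B=u_B+r_B$, with $u_B\in S_B$ and $r_B\perp S_B$. Define
$$Q_B=\tfrac{c_1}8\bigl(|u_B|^2+\ell^2|r_B|^2\bigr).$$

Let $A_{\rm off}$ be $A$ with the entries inside each block removed, and put $\tilde A=A_{\rm off}+O^TO-TR$. Given $z$, different blocks interact only through $\tilde A$.

By (3.1), the restriction of $\psi_B$ to the boundary sites of $B$ has norm at most $C(Q_B/\ell)^{1/2}$. For $\eta\le1$, the symmetric matrix $O^TO-TR$ has absolute row sums at most $C_\ell T\eta$. Given $\ell$ and $T$, we can therefore take $\eta$ so small that $T\eta^2\le1/n$ and
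$$|\psi_B^T\tilde A\psi_{B'}|\le\varepsilon k_{BB'}\sqrt{Q_BQ_{B'}}\quad\text{for all }B,B',\qquad\varepsilon=C/\ell. \tag{3.3}$$
Here $k$ is a deterministic, symmetric, non-negative matrix with row sums at most one. We make this choice of $\eta$ from now on. Vectors $a$ below are non-negative and indexed by blocks.

**Lemma 3.1.** *Suppose $\varepsilon\le1$. Let $F$ and $F_B$ be bounded functions, where $F_B$ does not depend on $x_B$. Then*
$$\mathrm E\operatorname{Var}(F\mid z)\le2\sum_B\sum_{j\ge1}j\,8^j\varepsilon^{(j-1)/2}\sup_a\mathrm E\bigl[e^{a\cdot Q}(F-F_B)^2(x)\bigr],$$
*where the supremum is over $|a|_\infty\le2\sqrt\varepsilon$ and $|a|_1\le2j\sqrt\varepsilon$.*

*Proof.* For signs $\sigma_B=\pm1$, let $x^\sigma$ agree with $x$ on blocks with sign $+1$ and with $x'$ on the others. Given $(z,x,x')$, draw $\sigma$ from the Ising distribution proportional to
$$\exp\Bigl(\sum_{\{B,B'\}}J_{BB'}\sigma_B\sigma_{B'}\Bigr),\qquad J_{BB'}=-\tfrac12\psi_B^T\tilde A\psi_{B'}\quad(B\ne B').$$
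These weights are proportional to the conditional density of the pair at $(x^\sigma,x^{-\sigma})$. Exchanging blocks preserves Lebesgue measure, so $(z,x^\sigma,x^{-\sigma})$ has the same law as $(z,x,x')$. Exchanges also leave $Q$ and $|J|$ unchanged. With $\phi(\sigma)=F(x^\sigma)-F(x^{-\sigma})$ we therefore have $\mathrm E\phi^2=2\mathrm E\operatorname{Var}(F\mid z)$.

Fix $(z,x,x')$. Open each edge with $J_{BB'}\sigma_B\sigma_{B'}>0$ independently, with probability $1-e^{-2|J_{BB'}|}$. Given the open edges, $\sigma$ is uniform over the configurations obtained by flipping clusters [6]. Since $\phi$ is odd, its conditional mean is zero. The Poincaré inequality on the discrete cube gives
$$\mathrm E_\sigma\phi^2\le\tfrac14\sum_Ip_I\,\mathrm E_\sigma\bigl(\phi(\sigma)-\phi(\sigma^I)\bigr)^2,\qquad p_I=\sum_{\text{trees on }I}\ \prod_e2|J_e| .$$
Here $I$ runs over non-empty sets of blocks, $\sigma^I$ is $\sigma$ flipped on $I$, and $p_I$ bounds the probability, given $\sigma$, that $I$ is a cluster.

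Flip the blocks of $I$ one at a time. This writes $\phi(\sigma)-\phi(\sigma^I)$ as a sum, over $B\in I$, of four terms $\pm(F-F_B)(x^{\pm\sigma^{I'}})$ with $I'\subset I$. By (3.3), flipping $I'$ changes the Ising probability by a factor of at most $e^{e_I\cdot Q}$, where $e_I=\frac\varepsilon2(1_I+k1_I)$. Cauchy-Schwarz and averaging over $(z,x,x')$ now give
$$\mathrm E\operatorname{Var}(F\mid z)\le2\sum_B\sum_{I\ni B}|I|\,\mathrm E\bigl[p_Ie^{e_I\cdot Q}(F-F_B)^2(x)\bigr].$$

Apply (3.3) to each edge of a tree. At a vertex of degree $m$, use $Q^{m/2}\le\varepsilon^{-m/4}m!\,e^{\sqrt\varepsilon Q}$. This gives
$$p_I\le\varepsilon^{(|I|-1)/2}\rho_I\,e^{\sqrt\varepsilon\,1_I\cdot Q},\qquad\rho_I=\sum_{\text{trees on }I}\ \prod_ek_e\prod_{B'\in I}(\deg B')! .$$

It remains to sum $\rho_I$ over sets $I\ni B$ of size $j$. Root each tree at $B$. A vertex with $m$ children contributes at most $2^mm!$, and the factors $m!$ count the orderings of the children. There are at most $4^j$ unlabelled ordered trees with $j$ vertices. For each of them, the sum of $\prod_ek_e$ over labellings with root $B$ is at most one. Hence the sum of the $\rho_I$ is at most $8^j$. Taking $a=\sqrt\varepsilon1_I+e_I$ finishes the proof. ∎

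For an atypical $x$ the second copy may be far away. We measure this with
$$Z_B(x)=\max_{v\in S_B}\bigl(c_1|v|^2-W_x(v)\bigr),\qquad\Omega_B=Z_B+(\Theta_B-C_2n)_+,$$
where the constant $C_2$ is fixed in Section A.4. The function $\Omega_B$ depends only on $x_{B^+}$. By (2.2),
$$0\le\Omega_B\le C\Theta_B. \tag{3.4}$$

Let $\mathcal L=-\sum_i\partial_i^2+\nabla H\cdot\nabla$, so that $e^{-t\mathcal L}$ is the Langevin semigroup. The next two lemmas are proved in the Appendix. It is essential that their constants $c$, $C$ and $a_0$ do not depend on $\ell$.

**Lemma 3.2.** *For each $\ell$ with $\varepsilon\le\frac12$, there is $T=T_\ell$ such that, whenever $|a|_\infty\le c$,*
$$\mathrm E[e^{a\cdot Q}\mid x]\le\exp\bigl(C|a|_1+\tilde a\cdot\Omega(x)\bigr).$$
*Here $\tilde a\ge0$ is deterministic, $|\tilde a|_\infty\le C|a|_\infty$ and $|\tilde a|_1\le C|a|_1$.*

**Lemma 3.3.** *There is $a_0>0$ such that, whenever $|a|_\infty\le a_0$ and $h\in L^2(\pi)$,*
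$$\int e^{a\cdot\Omega}(e^{-\mathcal L}h)^2\,d\pi\le e^{C|a|_1}\|h\|^2 .$$

Lemma 3.3 says that a function smoothed for unit time cannot concentrate on atypical states. This lets us treat all functions with one constant.

**Theorem 3.4.** *Assume (A1) and (A2), and fix $\kappa\ge1$. There is $\ell_0$ such that each $\ell\ge\ell_0$ has constants $\eta_\ell>0$ and $C_\ell$ with the following property. For every $L$, every $(\ell,\kappa,\eta_\ell)$-coarse subspace $S$ and every $f\in H^1(\pi)$,*
$$\|f-\Pi_Sf\|^2\le C_\ell\|\nabla f\|^2. \tag{3.5}$$

*Proof.* If $L\le4\ell$, apply Lemma 2.1(a) to the whole lattice. Otherwise take $T=T_\ell$, and then $\eta_\ell$ as required for (3.3).

By density we may assume $f\in C_c^\infty$. Put $F=e^{-\mathcal L}f$. The spectral theorem gives $\|f-F\|\le\|\nabla f\|$, so it suffices to bound the right side of (3.2).

The Jacobian $\mathcal J$ of the Langevin flow solves $\dot{\mathcal J}=-(A+\operatorname{diag}V'')\mathcal J$, and $V''\ge-C$. At time one its entries are therefore bounded in absolute value by those of $\exp(|A|+CI)$, where $|A|=(|A_{ij}|)$. It follows that
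$$|\partial_iF|\le e^{-\mathcal L}h_i,\qquad h_i=\sum_j(e^{|A|+CI})_{ij}|\partial_jf|,\qquad\sum_i\|h_i\|^2\le C\|\nabla f\|^2. \tag{3.6}$$

Choose a constant $a_1\in(0,a_0]$ such that $V-a_1\langle\cdot\rangle^{p+2}$ still satisfies (A2). Let $F_B$ be the conditional mean of $F$, given the coordinates outside $B$, for the target with this modified potential.

Fix $B$, and a vector $a$ allowed in Lemma 3.1. Call $B'$ *near* if $B'^+$ meets $B$, and *far* otherwise. There are at most $2\nu+1$ near blocks. Let $D$ be the union of their sets $B'^+$. For large $\ell_0$, (3.4) gives
$$e^{\tilde a\cdot\Omega}\le w:=\exp\Bigl(\sum_{B'\text{ far}}\tilde a_{B'}\Omega_{B'}+a_1\sum_{i\in D}\langle x_i\rangle^{p+2}\Bigr)\le C_\ell\,e^{\hat a\cdot\Omega},$$
where $\hat a$ equals $\tilde a$ on far blocks and $a_1$ on near blocks. For large $\ell_0$ we also have $|\hat a|_\infty\le a_0$.

Under $w\pi$, the conditional law of $x_B$ is that of the modified target. Apply in turn Lemma 3.2, Lemma 2.1(a) for the modified target, and Lemma 3.3 with (3.6):
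$$\mathrm E\bigl[e^{a\cdot Q}(F-F_B)^2\bigr]\le C_\ell e^{C|a|_1}\int w|\nabla_BF|^2d\pi\le C_\ell e^{C|a|_1}\sum_{i\in B}\|h_i\|^2 .$$

Lemma 3.1 now yields
$$\mathrm E\operatorname{Var}(F\mid z)\le C_\ell\|\nabla f\|^2\sum_{j\ge1}j\,8^j\varepsilon^{(j-1)/2}e^{Cj\sqrt\varepsilon}.$$
The series converges when $\ell_0$ is large enough. ∎

## 4. Integrated autocorrelation time for a general cycle

A *stage along $S$* is any $\pi$-invariant Markov kernel $K$ with $K(x,x+S)=1$. It need not be reversible, and we put no limit on its cost. Any composition of stages along the same $S$ is one stage.

Fix $\kappa$, $\ell\ge\ell_0$ and an integer $m\ge2$. A stage is *coarse* if $S$ is $(\ell,\kappa,\eta_\ell)$-coarse. It is *local* if $S=\mathbb R^D$ and each component of $D$ has at most $m$ sites. The red-black Gibbs sweep
$$P_0=\mathrm E_{\rm red}\mathrm E_{\rm black}$$
consists of two local stages. A *cycle* is a product $P$ of at most $m$ local or coarse stages, two consecutive ones of which form $P_0$.

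For a stationary chain $x^{(0)},x^{(1)},\dots$ with kernel $P$, define
$$\tau_P(f)=1+2\sum_{j\ge1}\operatorname{Corr}\bigl(f(x^{(0)}),f(x^{(j)})\bigr).$$
Let $\|P\|_0$ be the operator norm on mean-zero functions. We compare cycles through the seminorm
$$\|f\|_\circ^2=\inf_{h\in H^1(\pi)}\bigl(\|f-h\|^2+\|\nabla h\|^2\bigr).$$
In this section constants may also depend on $\ell$ and $m$.

**Lemma 4.1.** *Every cycle satisfies, for $f,g\in L^2(\pi)$,*
$$|(f,(I-P)g)|\le C\|f\|_\circ\|g\|_\circ,\qquad(g,(I-P)g)\ge c\|g\|_\circ^2 .$$

*Proof.* Let $K$ be a local or coarse stage along $S$. Lemma 2.1(a) or Theorem 3.4 gives $\|(I-\Pi_S)f\|\le C\|f\|_\circ$. The contraction $K$ fixes the range of $\Pi_S$, and hence so does its adjoint. Therefore
$$I-K=(I-\Pi_S)(I-K)(I-\Pi_S).$$
This gives $|(f,(I-K)g)|\le C\|f\|_\circ\|g\|_\circ$ and $\|g-Kg\|\le C\|g\|_\circ$. In particular $\|Kg\|_\circ\le C\|g\|_\circ$. By telescoping, all three bounds hold for products of at most $m$ stages. This proves the first claim.

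For the second claim, start with the sweep. The function $g_1=\mathrm E_{\rm black}g$ depends only on red sites, and $P_0g$ only on black sites. For bounded $g$ and a black site $j$,
$$\partial_jP_0g=-\sum_{i\text{ red}}A_{ji}\operatorname{Cov}_{\rm red}(g_1,x_i).$$
Given the black sites, the red coordinates are independent, with variances at most $C$ by Lemma 2.1(a). Bessel's inequality gives $\|\nabla P_0g\|^2\le C\|g_1-P_0g\|^2$. Also
$$\|g-g_1\|^2+\|g_1-P_0g\|^2=\|g\|^2-\|P_0g\|^2 .$$
Taking $h=P_0g$ in the seminorm, and extending by density, we obtain
$$\|g\|_\circ^2\le C\bigl(\|g\|^2-\|P_0g\|^2\bigr). \tag{4.1}$$

Now write $P=K'P_0K''$ and $g'=K''g$. Since $K'$ and $K''$ are contractions, (4.1) gives $\|g'\|_\circ^2\le C(\|g\|^2-\|Pg\|^2)$. Moreover,
$$\|g\|_\circ\le\|g'\|_\circ+\|g-Pg\|+\|K'P_0g'-g'\|\le C\|g'\|_\circ+\|g-Pg\| .$$
The claim follows from $2(g,(I-P)g)=\|g\|^2-\|Pg\|^2+\|g-Pg\|^2$. ∎

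**Theorem 4.2.** *Assume (A1) and (A2). There is $C$, depending only on $\nu,\alpha,\beta,V,\kappa,\ell,m$, such that every cycle $P$ and every non-constant $f\in L^2(\pi)$ satisfy*
$$\frac1C\le\frac{1+\tau_P(f)}{1+\tau_{P_0}(f)}\le C,\qquad 1\le\frac{1-\|P\|_0}{1-\|P_0\|_0}\le C. \tag{4.2}$$
*For every unit vector $q$, in equilibrium,*
$$\mathrm E\bigl[(q^T(x^{(1)}-x^{(0)}))^2\bigr]\le C,\qquad1+\tau_P(q^Tx)\ge C^{-1}\operatorname{Var}(q^Tx). \tag{4.3}$$

*Proof.* Work with mean-zero functions. Lemma 2.1(a) on the whole lattice, together with (4.1), shows that $\|P\|_0\le\|P_0\|_0<1$. Thus $g=(I-P)^{-1}f$ exists, and
$$1+\tau_P(f)=2(f,g)/\|f\|^2 .$$

Let $\|f\|_*=\sup_h(f,h)/\|h\|_\circ$. Lemma 4.1 gives
$$\|f\|_*\le C\|g\|_\circ,\qquad c\|g\|_\circ^2\le(f,g)\le\|f\|_*\|g\|_\circ .$$
So $(f,g)$ lies between constant multiples of $\|f\|_*^2$, which does not depend on $P$. Since $P_0$ is itself a cycle, the first part of (4.2) follows.

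If $\|h\|=1$, then Lemma 4.1 and (4.1) give
$$1-\|P\|_0\le(h,(I-P)h)\le C(1-\|P_0h\|^2).$$
Taking the infimum over $h$ proves the second part of (4.2).

Finally, let $f=q^Tx-\mathrm E[q^Tx]$, so that $\|f\|_\circ\le1$. The expected squared jump is $2(f,(I-P)f)\le C$, and $\|f\|_*\ge\|f\|^2$. This proves (4.3). ∎

## 5. Examples

### 5.1. Matrix-splitting proposals on Fourier modes

Let $S(\omega_0)$ be the real span of the lattice Fourier modes with frequency $|\omega|_\infty\le\omega_0\le1$. These are slowly varying eigenvectors of the lattice Laplacian $\Delta$. The dimension of $S(\omega_0)$ is at least $(\omega_0/2\pi)^\nu d$.

**Corollary 5.1.** *Assume (A1) and (A2). There are $\omega_0>0$ and $C$, depending only on $\nu,\alpha,\beta,V$, such that (4.2) and (4.3) hold for $P=P_0K$, where $K$ is any stage along $S(\omega_0)$.*

*Proof.* Take $\kappa=1$ and $\ell=\ell_0$, and let $S_B$ be the constants on $B$. If $L\le4\ell$, every stage is local with $m=(4\ell)^\nu$, so assume $L>4\ell$.

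Choose a real Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]^\nu$ and vanishes outside $[-2,2]^\nu$. Define
$$(\mathcal Fx)_i=\sum_{j\in\mathbb Z^\nu}\omega_0^\nu\varphi(\omega_0j)\,x_{i-j}.$$
By Poisson summation, $\mathcal F$ fixes $S(\omega_0)$. With $\Lambda=R\mathcal F$ we therefore have $(I-\Lambda)v=(I-R)v\in\bigoplus_BS_B$ for $v\in S(\omega_0)$.

A translation by at most $2\ell$ in each coordinate changes the kernel of $\mathcal F$ by at most $C\ell\omega_0$ in absolute sum. Since $R$ subtracts block averages, $\Lambda$ has absolute row and column sums at most $C\ell\omega_0$. Choose $\omega_0$ to make this at most $\eta_\ell$, and apply Theorem 4.2. ∎

The stage $K$ may be the exact conditional draw. It may also be any number of MH steps with proposals (1.1) restricted to $S(\omega_0)$, including Langevin and Hamiltonian proposals. The splitting matrices may be functions of the Laplacian, as in the setting of [14], or may depend on the current state.

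### 5.2. Multigrid Monte Carlo

Suppose each vector in $S$ is, on each block, a polynomial of bounded degree. Equivalence of norms on polynomials gives (3.1) with $\Lambda=0$ and with $\kappa$ independent of $\ell$. So Theorem 4.2 applies to exact sampling on such a space once $\ell\ge\ell_0$.

Now let $L$ be a power of two. Use the nested spaces of piecewise constant, or piecewise multilinear, vectors with mesh sizes $1,2,4,\dots$. At each level make a fixed number of sweeps and a fixed number of recursive calls. One call gives the V-cycle and two give the W-cycle.

A sweep makes a $\pi$-invariant update along each basis vector in *multicolour order*. This means that there are at most $2^\nu$ colours, and that supports of the same colour are disjoint and non-adjacent. We require a red-black Gibbs sweep on the finest level.

**Corollary 5.2.** *Under (A1) and (A2), these multigrid cycles satisfy (4.2) and (4.3) with $C$ independent of $L$. This remains true if the entire recursion from a fixed mesh size $2^j\ge\ell_0$ onwards is replaced by exact conditional sampling.*

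*Proof.* Each call to mesh size $2^j$, with all the recursion below it, is one coarse stage. The number of such calls is independent of $L$. On the finer levels, each colour of each sweep is a local stage. The number of these stages and the sizes of their components are also bounded independently of $L$. Apply Theorem 4.2. ∎

### 5.3. The φ⁴ model and Gaussian targets

Take $V(s)=\lambda s^4$ with fixed $\lambda>0$, $A=-\Delta+rI$ and $b=0$. All our constants are uniform in $L$ and in $r$ on bounded intervals. Any dynamic critical exponent defined through $1+\tau(f)$ or $(1-\|P\|_0)^{-1}$ is therefore the same for the algorithms above as for the Gibbs sampler, whenever it exists. In particular, the gain in the model studied by Goodman and Sokal [9] stays bounded at the critical point.

For the constant unit vector $q$, the variance $\chi=\operatorname{Var}(q^Tx)$ is the susceptibility, and (4.3) gives $1+\tau_P(q^Tx)\ge c\chi$. The susceptibility is unbounded in this family. For example, it has order $d$ when $\nu\ge3$ and $r$ is sufficiently negative [8].

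The strict inequality in (A2) cannot be dropped. Take $V(s)=\nu s^2$ and $b=0$, and let $A$ be $-\rho$ times the adjacency matrix, with $0<\rho<1$. This Gaussian family satisfies (A1) with $\alpha=2\nu=V''$.

Let $f_r$ and $f_b$ be the sums of $x$ over the red and black sites. Each has conditional mean $\rho$ times the other, given the sites of the other colour. Hence
$$P_0^j(f_r+f_b)=\rho^{2j-1}(1+\rho)f_b .$$
The lag-$j$ correlation of $q^Tx$ is then $\rho^{2j-1}(1+\rho)/2$, which gives
$$\tau_{P_0}(q^Tx)=\frac1{1-\rho}.$$

On the other hand, $q$ is an eigenvector of the precision matrix. So $q^Tx$ is independent of $x+S$ for every subspace $S$ containing $q$. Following the sweep with an exact update along such an $S$ gives $\tau_P(q^Tx)=1$. The gain is unbounded as $\rho\to1$.

## 6. Concluding remarks

Norton and Fox [14] seek a splitting that converges quickly, is cheap to apply, and has an equilibrium close to the target. An exact conditional draw at no cost meets all of these aims on its subspace. Under (A1) and (A2) it still gains only a constant factor when that subspace is sufficiently coarse. The reason is that the rough part of the field carries information about the smooth part. While the rough part is held fixed, the smooth part cannot move far.

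Our constants are large and we have not tried to optimise them. Fixed gains such as the factor of ten in [9] are consistent with the theorem and can be valuable in practice.

The theorem does not cover general updates that move rough and smooth modes together over long distances. Examples are Hamiltonian trajectories on the whole space, cluster algorithms, and unrestricted proposals (1.1). It also does not cover subspaces chosen as a function of the state. We do not know whether (3.5) holds for piecewise constants on blocks of side two, or for every subspace whose orthogonal projection has sufficiently small diagonal entries.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

(a) By (A2), $V''\ge\alpha+2c$ outside a bounded interval. Choose a compactly supported $V_2\in C^2$ with $V_2''\le c$ everywhere, and with $V_2''$ so negative on that interval that $(V-V_2)''\ge\alpha+c$ on $\mathbb R$.

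On a component with at most $m$ sites, the conditional density is then within a factor $e^{Cm}$ of one whose potential has Hessian at least $cI$. Apply the Brascamp-Lieb inequality [1] and the Holley-Stroock perturbation principle [12]. The components are conditionally independent, so the inequality tensorises.

(b) For some $s_1$, we have $V''(s)\ge\alpha+c\langle s\rangle^p-C1_{\{|s|\le s_1\}}$. Outside an interval of $u$ of length $1/4$ we have $|s+ut|\ge|t|/8$. Hence
$$\int_0^1(1-u)\langle s+ut\rangle^p\,du\ge c\langle t\rangle^p .$$
The measure of $\{u\in[0,1]:|s+ut|\le s_1\}$ tends to zero as $\max(|s|,|t|)\to\infty$. This proves (b).

(c) The equality in (2.1) is Taylor's formula. By (b),
$$t^2\theta(s,t)\ge\tfrac\alpha2t^2+c(t^2+|t|^{p+2})-C .$$
Together with $v^TAv\ge-\alpha|v|^2$, this gives (2.1). For (2.2), use $|\partial_iH|\le C\sum_{j\in\{i\}^+}\langle x_j\rangle^{p+1}$ and Young's inequality. ∎

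### A.2. Proof of Lemma 2.2

Put $\mathcal K=\mathrm E_DW_x(v)$. Since $\mathrm E_D\nabla_DH=0$,
$$\mathcal K\ge\sum_iv_i^2\,\mathrm E_D[\theta(x_i,v_i)-\alpha/2].$$
If $V''$ is constant or periodic, then (A2) forces $V''\ge\alpha+c$ everywhere, and we are done. Suppose it is neither.

Given all other sites, $x_i$ has density $\pi_i(s)\propto\exp(h_is-A_{ii}s^2/2-V(s))$, where $h_i=b_i-\sum_{j\ne i}A_{ij}x_j$. Its mass on $[-s_0,s_0]$ tends to zero as $|h_i|\to\infty$, uniformly in $|A_{ii}|\le\alpha$. Let $I_i$ indicate that $|h_i|\le h_0$ and $|v_i|\le s_0$. For a sufficiently large constant $h_0$, Lemma 2.1(b) gives
$$\mathcal K\ge\sum_iv_i^2(c-C\,\mathrm E_DI_i). \tag{A.1}$$

For a second bound, observe that $\mathcal K$ is the relative entropy of the conditional density $\pi_D$ with respect to $\pi_D(\cdot+v)$. Under both densities, sites of one colour are independent given the other colour. The chain rule for relative entropy, applied once for each colour, gives
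$$\mathcal K\ge\tfrac12\sum_{i\in D}\mathrm E_D\int(e^{g_i}-1-g_i)\,\pi_i\,ds .$$
Here $e^{g_i}\pi_i$ is the one-site conditional density of the shifted law. If $t=v_i\ne0$, then $-g_i/t$ differs by an affine function of $s$ from
$$\phi_t(s)=\int_0^1V'(s+ut)\,du .$$

No $\phi_t$ is affine, including $\phi_0$, because $V''$ is neither periodic nor constant. So for each $t$, some second difference $\phi_t(s+\delta)-2\phi_t(s)+\phi_t(s-\delta)$ is non-zero. It stays away from zero in a neighbourhood of $(s,t)$, and it is unchanged by adding an affine function.

Compactness of $[-s_0,s_0]$ now shows that, when $|v_i|\le s_0$, we have $|g_i|\ge c|v_i|$ on a subset of $[-C,C]$ of measure at least $c$. When $|h_i|\le h_0$, the density $\pi_i$ is bounded below on $[-C,C]$. Since $e^g-1-g\ge\min(g^2,1)/e$, we get
$$\mathcal K\ge c\sum_iv_i^2\,\mathrm E_DI_i. \tag{A.2}$$
Adding a large multiple of (A.2) to (A.1) proves the lemma. ∎

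### A.3. Proof of Lemma 3.2

We first record a scaling inequality.

**Lemma A.1.** *Let $\mu\propto e^{-\Phi}$ on a Euclidean space of dimension $m$. Suppose that $\Phi(0)=0$, $\nabla^2\Phi\succeq-\alpha'I$ with $\alpha'>0$, and $\Phi(v)\ge c_1|v|^2+g(v)-M$ with $g,M\ge0$. Then*
$$\int e^{c_1|v|^2/4+g(v)/2}\,d\mu\le e^M\vartheta^{-m},\qquad\vartheta=\min\bigl(\tfrac12,\tfrac{c_1}{2\alpha'}\bigr).$$

*Proof.* The Hessian bound gives $\Phi(\vartheta v)\le\vartheta\Phi(v)+\vartheta\alpha'|v|^2/2$. Therefore
$$\Phi(v)-\Phi(\vartheta v)\ge c_1|v|^2/4+g(v)/2-M .$$
A change of variables gives $\int e^{\Phi(v)-\Phi(\vartheta v)}d\mu=\vartheta^{-m}$. ∎

Given $(x,\xi)$, the density of $\psi$ is proportional to $\exp(-W_x(\psi)-\frac12|O\psi-\xi|^2)$. We write this law as
$$\exp\bigl(-\tfrac12\psi^T\tilde A\psi-\zeta^T\psi\bigr)\prod_B\mu_B(d\psi_B), \tag{A.3}$$
up to normalisation. Here $\zeta=\sqrt T\Lambda^TR\xi$ has covariance at most $I/n$, and $\mu_B\propto e^{-\Phi_B}$ is the probability measure with
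$$\Phi_B(u+r)=W_x(u+r)+\tfrac T2|r|^2-\sqrt T\,\xi_B^Tr .$$

*One block.* We claim that, for sufficiently large $T=T_\ell$,
$$\log\int e^{2Q_B}d\mu_B\le C\bigl(1+\Omega_B(x)+(|\xi_B|^2-4|B|)_+\bigr). \tag{A.4}$$

Put $\Xi=\Theta_B(x)+|\xi_B|^2$, so that $\Xi\ge|B|$. By (2.2), $\Phi_B(v)\ge c_1|v|^2+T|r|^2/4-C\Xi$. For $T\ge4c_1\ell^2$, Lemma A.1 gives
$$\int e^{2Q_B+T|r|^2/16}\,d\mu_B\le e^{C\Xi}. \tag{A.5}$$
If $\Xi\ge2(C_2n+4|B|)$, this implies (A.4).

Otherwise $x_{B^+}$ is bounded in terms of $\ell$. By (2.2), so are the maximisers defining $Z_B(x+r)$ for $|r|\le1$. Hence there is $\delta_\ell\in(0,1/\ell]$ such that $Z_B(x+r)\le Z_B(x)+1$ for $|r|\le\delta_\ell$.

By (A.5), the region $|r|>\delta_\ell$ contributes at most $\exp(Cn-T\delta_\ell^2/16)$ to the integral in (A.4). This is at most one for large $T$.

For $|r|\le\delta_\ell$, condition on $r$. The potential of $u$ is $W_{x+r}(u)\ge c_1|u|^2-Z_B(x+r)$. Since $\dim S_B\le2^\nu\kappa$, Lemma A.1 bounds the conditional mean of $e^{2Q_B}$ by $Ce^{Z_B(x)}$. This proves (A.4).

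*Many blocks.* Condition also on $\psi$ outside a set $I$ of blocks. By (3.3), Young's inequality and $\varepsilon\le\frac12$, the terms in the exponent of (A.3) that involve $I$ have total absolute value at most
$$\sum_{B\in I}\Bigl(Q_B+C|\zeta_B|^2+\frac\varepsilon2\sum_{B'\notin I}k_{BB'}Q_{B'}\Bigr).$$
Use this bound in both the numerator and the normalising constant. For the latter, Jensen's inequality gives $\int e^{-Q_B}d\mu_B\ge(\int e^{2Q_B}d\mu_B)^{-1/2}$. Writing $\mathcal M(a)=\log\mathrm E[e^{a\cdot Q}\mid x,\xi]$, we obtain
$$\mathcal M(1_I)\le1_I\cdot\varrho+\mathcal M(\varepsilon k1_I),\qquad\varrho_B=\tfrac32\log\int e^{2Q_B}d\mu_B+C|\zeta_B|^2. \tag{A.6}$$
When $I$ contains all blocks there are no outside terms, so $\mathcal M(1)<\infty$.

The function $\mathcal M$ is convex and increasing, with $\mathcal M(0)=0$. Suppose $\mathcal M(a)\le a\cdot h$ for all $a$ with $|a|_\infty\le1$. This holds initially with $h_B=\mathcal M(1)$. Write $a=\int_0^11_{\{a>s\}}ds$. Convexity and (A.6) show that the same bound holds with $h$ replaced by $\varrho+\varepsilon kh$. Iterating gives
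$$\mathcal M(a)\le a'\cdot\varrho,\qquad a'=(I-\varepsilon k)^{-1}a,$$
with $|a'|_\infty\le2|a|_\infty$ and $|a'|_1\le2|a|_1$.

*Averaging the noise.* The vectors $\xi_B$ are independent of each other and of $x$, and
$$\mathrm E\exp\bigl(\tfrac14(|\xi_B|^2-4|B|)_+\bigr)\le1+(\sqrt2/e)^{|B|}\le2 .$$
Since $\operatorname{Cov}\zeta\preceq I/n$, the Gaussian determinant formula gives $\mathrm E\exp(C\sum_Ba'_B|\zeta_B|^2)\le e^{C|a|_1}$ for small $|a|_\infty$. Insert (A.4), separate the two noise terms by Cauchy-Schwarz, and apply Jensen's inequality to each $\xi_B$. The lemma follows with $\tilde a=Ca'$. ∎

### A.4. Proof of Lemma 3.3

Fix a block $B$. For a small constant $\gamma>0$, define
$$w_i=e^{-\gamma\operatorname{dist}(i,B)},\qquad Y=\sum_iw_i\langle x_i\rangle^{2p+2},\qquad\mathcal D(g)=\sum_iw_i\|\partial_ig\|^2 .$$
Then $Y\ge n$ and $\sum_iw_i\le Cn$. We write $U\preccurlyeq C\mathcal D+M$ if
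$$\int Ug^2d\pi\le C\mathcal D(g)+M\|g\|^2$$
for all compactly supported Lipschitz $g$. The main task is to prove
$$\Omega_B+|\nabla\Omega_B|^2\preccurlyeq C\mathcal D+C. \tag{A.7}$$

We use two elementary facts. First, integration by parts and Young's inequality give
$$\int\bigl((\partial_vH)^2-2\partial_v^2H\bigr)g^2\,d\pi\le4\|\partial_vg\|^2. \tag{A.8}$$
Second, suppose $U\preccurlyeq C\mathcal D$, $0\le\chi\le1$ and $|\nabla\chi|\le C$. Testing with $\chi g$ gives
$$\chi^2U\preccurlyeq C\mathcal D+C. \tag{A.9}$$

*Large fields.* Write $|v|_w^2=\sum_iw_iv_i^2$. Then $|Ax|_w\le\alpha e^{\gamma/2}|x|_w$. By (A2),
$$\alpha|s|\le(1-c)|V'(s)|+C,\qquad|V'(s)|\ge c\langle s\rangle^{p+1}-C .$$
For small $\gamma$ it follows that $|\nabla H|_w\ge c\sqrt Y-C\sqrt n$. Sum (A.8) over the coordinates with weights $w_i$, and use $\partial_i^2H\le C\langle x_i\rangle^p$. This gives a constant $C_1$ with
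$$Y\preccurlyeq C\mathcal D+C_1n. \tag{A.10}$$

We have $|\nabla Y|\le CY$. Apply (A.9) to $Y-C_1n$, with a cutoff that rises linearly from zero at $Y=2C_1n$ to one at $Y=3C_1n$. This gives
$$Y1_{\{Y>3C_1n\}}\preccurlyeq C\mathcal D+C. \tag{A.11}$$

Set $C_2=3e^\gamma C_1$. Since $\Theta_B\le e^\gamma Y$ and $|\nabla\Theta_B|^2\le CY$, (A.11) proves (A.7) for the summand $(\Theta_B-C_2n)_+$.

For a set $D$, the same lower bound on the gradient, taken over $D$ without weights, combines with $\mathrm E_D|\nabla_DH|^2=\mathrm E_D\sum_{i\in D}\partial_i^2H$ to give
$$\mathrm E_D\sum_{i\in D}\langle x_i\rangle^{2p+2}\le C\Bigl(|D|+\sum_{j\in D^+\setminus D}x_j^2\Bigr). \tag{A.12}$$

*Soft directions.* For $v\in S_B$ with $|v|^2=n$, and $t>0$, write
$$W_x(tv)=t\,\partial_vH(x)+t^2G_{v,t}(x),\qquad G_{v,t}=\tfrac12v^TAv+\sum_iv_i^2\theta(x_i,tv_i).$$
Note that $v_i^2\le\kappa$. By (2.1), there is a constant $t_0$ such that $G_{v,t}\ge2c_1n$ for $t\ge t_0$. Now fix $v$ and $t\le t_0$.

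Cut $B$ into boxes $D$ with sides at most $\ell_1$, cutting at most $Cn/\ell_1$ edges. Let $G_D$ be $G_{v,t}$ with $v$ replaced by $v1_D$. Choose the constant $\ell_1$ so large that $G_{v,t}\ge\sum_DG_D-c_1n$. Lemma 2.2 gives $\mathrm E_DG_D\ge8c_1|v1_D|^2$. Therefore
$$7c_1n-G_{v,t}\le\sum_DX_D,\qquad X_D=\mathrm E_DG_D-G_D .$$

By (A2) and (A.12), $X_D^2+\mathrm E_DX_D^2\le C\sum_{i\in D^+}\langle x_i\rangle^{2p+2}$. Since $\mathrm E_DX_D=0$, Lemma 2.1(a) gives, for any $\delta>0$,
$$\int X_Dg^2d\pi=\int X_D(g-\mathrm E_Dg)(g+\mathrm E_Dg)\,d\pi\le\frac C\delta\|\nabla_Dg\|^2+2\delta\int(X_D^2+\mathrm E_DX_D^2)g^2d\pi .$$
Sum over $D$, use (A.10), and take $\delta$ small. We obtain
$$6c_1n-G_{v,t}\preccurlyeq C\mathcal D .$$

Since $|\nabla G_{v,t}|^2\le CY$, there is a cutoff with bounded gradient that equals one on $\{G_{v,t}\le3c_1n,\ Y\le3C_1n\}$ and vanishes outside $\{G_{v,t}\le5c_1n,\ Y\le4C_1n\}$. By (A.9),
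$$n1_{\{G_{v,t}\le3c_1n,\ Y\le3C_1n\}}\preccurlyeq C\mathcal D+C. \tag{A.13}$$

On $\{Y\le3C_1n\}$, (A2) and (3.1) show that $G_{v,t}/n$ is $C$-Lipschitz in $(v/\sqrt n,t)$ for $t\le t_0$. These parameters range over a bounded set of bounded dimension. Sum (A.13) over a sufficiently fine net, whose size is independent of $\ell$, and add (A.11). We obtain
$$Y1_{\mathcal B}\preccurlyeq C\mathcal D+C,\qquad\mathcal B=\{Y>3C_1n\}\cup\Bigl\{\inf_{v,t}G_{v,t}<2c_1n\Bigr\}. \tag{A.14}$$

*The function $Z_B$.* Let $\Gamma$ be the squared norm of the projection of $\nabla H$ onto $S_B$. Pointwise, $\Gamma\le CY$. Sum (A.8) over an orthonormal basis of $S_B$. By (3.1), the second derivatives sum to at most $CY/n$. With (A.10), this gives
$$\Gamma\preccurlyeq C\mathcal D+C. \tag{A.15}$$

We may assume $S_B\ne\{0\}$. Let $tv$, with $|v|^2=n$ and $t\ge0$, attain the maximum in $Z_B(x)$. Then $W_x(tv)\le c_1nt^2$. From (2.1) and Hölder's inequality,
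$$t^{p+2}\le C\bigl(1+t\sqrt{Y/n}\bigr),\qquad\text{so}\qquad t^{2p+2}\le CY/n .$$
If $x\notin\mathcal B$, then $W_x(tv)\ge2c_1nt^2-t\sqrt{n\Gamma}$, so in addition $nt^2\le\Gamma/c_1^2$.

The function $Z_B$ is locally Lipschitz. Where it is differentiable, its gradient is $\nabla H(x)-\nabla H(x+tv)$. Using $\theta\ge-C$, (A2) and Hölder's inequality, we find
$$Z_B\le\Gamma+Cnt^2,\qquad|\nabla Z_B|^2\le Ct^2\sum_{i\in B}\bigl(\langle x_i\rangle^{2p}+t^{2p}\bigr)\le Cnt^2(Y/n)^{p/(p+1)} .$$
Treating $\mathcal B$ and its complement separately gives
$$Z_B+|\nabla Z_B|^2\le C\Gamma+CY1_{\mathcal B}.$$
Now (A.14) and (A.15) complete the proof of (A.7).

*The semigroup.* Let $U=\frac12a\cdot\Omega$. Each site belongs to at most $2\nu+1$ sets $B^+$, and the weights $w_i$ of all the blocks sum to at most $C$ at each site. For small $a_0$, summing (A.7) with coefficients $a_B$ therefore gives
$$\int(U+|\nabla U|^2)g^2\,d\pi\le\|\nabla g\|^2+C|a|_1\|g\|^2. \tag{A.16}$$

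The same inequality holds for $U_M=\min(U,M)$. It extends to $g\in H^1(\pi)$ by density, and shows that multiplication by $e^{sU_M}$ preserves $H^1(\pi)$. Put $g_s=e^{sU_M}e^{-s\mathcal L}h$. For $0<s\le1$,
$$\frac12\frac d{ds}\|g_s\|^2=\int\bigl(U_M+s^2|\nabla U_M|^2\bigr)g_s^2\,d\pi-\|\nabla g_s\|^2\le C|a|_1\|g_s\|^2 .$$
Integrate from $0$ to $1$, and let $M\to\infty$ by monotone convergence. ∎
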